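# Graph neural networks can iterate Bellman–Ford without accumulating error

Claude

*Autonomous unpublished manuscript*

## Abstract

Nerem, Chen, Dasgupta and Wang proved that a graph neural network (GNN) with nearly optimal sparsity-regularized loss approximates $K$ steps of the Bellman–Ford (BF) algorithm. They proposed iterating the network to reach longer paths. Their certificate forces an exact sparsity structure but leaves the nonzero weights inexact, and under iteration the error can compound exponentially. We show that this compounding can be removed. We construct a constant-size min-aggregation GNN that, after any perturbation of its nonzero parameters by relative error $\epsilon$, follows BF with constant slowdown and error $O(\epsilon)$, on every graph and for all time. For almost every perturbation, its outputs even become exactly proportional to the true distances along a set of times of positive density. Four lower bounds, valid at every width and depth, mark the limits of this guarantee. Error $\epsilon$ is unavoidable, the proportionality factor cannot settle, the weight errors must be fixed, and the zero weights must be exact.

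## 1 Introduction

A neural network that has learned an algorithm should work on inputs much larger than those it was trained on. For shortest paths, larger inputs can also require longer computations. The BF algorithm repeats the update

$$d_v^{(k)}=\min_{u\in\mathcal N(v)}\{d_u^{(k-1)}+w_{uv}\},$$

and the number of repetitions it needs is unbounded.

Nerem et al. [1] gave an extrapolation guarantee for a fixed number $K$ of repetitions. If a min-aggregation GNN nearly minimizes a sparsity-regularized loss on their training set, then it approximates $K$ BF steps on every graph. For longer paths they apply the network repeatedly, and they observe that the test error does not accumulate over three applications.

Their theorem does not extend this observation to long runs. A relative error $\epsilon$ per application gives only a factor $(1\pm\epsilon)^t$ after $t$ applications, and Section 2.2 shows that this compounding really occurs. It may look unavoidable. Carrying a real number through arbitrarily many iterations seems to require a gain of exactly one, which inexact weights do not provide.

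> A GNN of constant size can compute shortest paths of unbounded hop length even though every one of its nonzero parameters is wrong. The network measures its own gain error and corrects for it as it runs.

**Contribution.** Theorem 2.3 replaces $(1\pm\epsilon)^t$ by $1\pm O(\epsilon)$, uniformly over graphs, times and a whole box of parameters. It also shows that, for almost every point of the box, the only error left in the limit is a choice of unit, which one labeled edge determines. Theorem 3.1 shows that no network satisfies any of four natural strengthenings. These results describe what a network with inexact weights can guarantee. We do not claim that training finds our network.

### 1.1 Related work

**Neural algorithmic alignment.** Wittig et al. [2] improve [1] with a smaller training set and a differentiable penalty, again for a fixed number of steps. Fetrat Qharabagh et al. [3] obtain exact execution of BF for bounded degree and a fixed number of bits, which bounds the graph size. Numeroso [4] reports that trained networks can exceed 100% error on long runs. He proves that an exact program can be extracted from an accurate network with non-negative weights by rounding its coefficients. We ask what the inexact network itself can do.

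**Size generalization under iteration.** Wang, Luo and Wang [5] study looped GNNs and note that the non-contracting shortest-path update lies outside their framework. Labovich [6] shows that generic autonomous looped networks have only countably many fixed points. Theorem 3.1(b) is related, but assumes nothing about convergence or boundedness of the hidden state.

**Analog computation.** In neuroscience, the fragility of unit gain is called the fine-tuning problem [7]. Proposed remedies include adaptation of the parameters [8] and quasi-periodic memories [9]. Our parameters never change.

Our construction borrows several ideas. Sending different signals through the same imperfect component is dynamic element matching [10], and measuring gain with a pilot signal is standard in communications. Folding a network in time appears in [11], and a rotating array with one accumulator appears, with exact weights, in [12]. Tolerating half-open switches is the subject of metastability containment [13]. Theorem 3.1(c) is in the spirit of the limits on noisy analog computation in [14].

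## 2 Extrapolation Guarantees

### 2.1 Model

An *input* is an undirected graph with node features $x_v\in[0,\beta]$, edge weights $w_{uv}\in[0,\beta]$, and a node $s$ with $x_s=0$. Each neighborhood $\mathcal N(v)$ contains $v$, and $w_{vv}=0$. BF starts from $d_v^{(0)}=x_v$. In a *single-source instance*, $x_v=\beta$ for all $v\ne s$.

As in [1], a MinAgg layer computes

$$h_v\leftarrow f^{\rm up}\Big(\min_{u\in\mathcal N(v)}f^{\rm agg}(h_u\oplus w_{uv})\ \oplus\ h_v\Big).$$

Here $\oplus$ is concatenation and the minimum is coordinatewise. The maps $f^{\rm agg}$ and $f^{\rm up}$ are multilayer perceptrons (MLPs) with a ReLU $\sigma$ after every affine map.

**Definition 2.1.** A *recurrent MinAgg GNN* is a composition of $L$ such layers whose input and output dimensions agree. It is applied repeatedly, starting from $h_v=(x_v,0,\dots,0)$. Its output $y_v^{(t)}$ is the first coordinate of $h_v$ after $t$ applications. For a parameter vector $\theta^*$, including biases, let

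$$\mathcal B_\epsilon(\theta^*)=\{\theta:\ |\theta_i-\theta_i^*|\le\epsilon|\theta_i^*|\text{ for all }i\}.$$

Thus zero parameters stay zero, and all others vary independently. The iteration in [1] has input and output dimension one. We allow a vector to pass between applications.

### 2.2 Toy Example

Take the sparse implementation of $K$ BF steps from [1] and multiply its last weight by $c$. Its sparsity is unchanged, and its mean absolute training error is at most $|c-1|\beta$. It therefore satisfies the certificate of [1] when $c$ is close to 1.

**Proposition 2.2.** Consider a single-source path from $s$ to $v$ with $nK$ edges, one of weight $w\in(0,\beta)$ and the rest of weight zero. Let $c>1$ and $t\ge n$. Then $y_v^{(t)}=c^nw$ if the nonzero edge comes first, and $y_v^{(t)}=cw$ if it comes last. If $0<c<1$, all outputs tend to zero.

*Proof.* The output is a minimum over walks ending at $v$, split into $t$ segments of at most $K$ edges. The starting feature is multiplied by $c^t$, and edges in segment $i$ by $c^{t-i+1}$. For $c>1$, the best walk starts at $s$ and crosses the nonzero edge as late as possible. For $c<1$, the constant walk gives the upper bound $c^t\beta$. ∎

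Equal distances can thus receive outputs whose ratio is exponential in the hop length. No rescaling of the output repairs this.

### 2.3 Main Result

**Theorem 2.3.** There are absolute constants $C,\epsilon_0>0$ with the following property. For all $0<\epsilon\le\epsilon_0$ and $\beta>0$, there are a one-layer recurrent MinAgg GNN $\theta^*$ with at most $C$ parameters and an integer $P\le C$ such that:

**(i)** For every $\theta\in\mathcal B_\epsilon(\theta^*)$, every input, every node $v$ and every $k\ge1$,

$$(1-C\epsilon)\,d_v^{(k)}\le y_v^{(Pk)}-y_s^{(Pk)}\le(1+C\epsilon)\,d_v^{(k)},\qquad 0\le y_s^{(Pk)}\le C\epsilon\beta .$$

**(ii)** For almost every $\theta\in\mathcal B_\epsilon(\theta^*)$, there are a set $\mathcal T\subset\mathbb N$ of density $5/6$ and numbers $\kappa_k\in[1-C\epsilon,1+C\epsilon]$, all independent of the input, such that

$$\lim_{k\to\infty,\ k\in\mathcal T}\ \frac{y_v^{(Pk)}-y_s^{(Pk)}}{\kappa_k}=\operatorname{dist}(s,v)$$

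on every single-source instance and at every node with $\operatorname{dist}(s,v)\le\beta$.

"Almost every" refers to Lebesgue measure on the nonzero coordinates.

By (i), the raw output is within $2C\epsilon\beta$ of the BF value for all $k$. By (ii), running the same network on one edge of known positive weight identifies $\kappa_k$ asymptotically. With that calibration, a fixed network whose weights are off by the constant $\epsilon_0$ returns exact distances in the limit.

*Proof sketch.*

1. **Tying the errors.** We route all signals through the same few weights at different times. Weights that should be equal then receive exactly the same error.
2. **Measuring the gain.** Each distance estimate travels with a pilot signal that records its accumulated gain. When the pilot grows too large, both are replaced by scaled-down copies.
3. **Switching safely.** A ReLU network is continuous, so a switch is sometimes half open. We keep three staggered copies, of which at most one is being replaced at any time.
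4. **Reaching exactness.** The pilot follows a circle rotation, which is almost surely irrational. Edges are therefore charged at varying rates that return arbitrarily close to a common infimum. BF keeps minima, so in the limit it charges every edge that same rate.

The full proof is in Appendices A–C.

## 3 Lower Bounds

**Theorem 3.1.** Let $\theta^*$ be any recurrent MinAgg GNN, and let $0<\epsilon<1$.

**(a) Error $\epsilon$ is unavoidable.** For every $t$, there are $\theta\in\mathcal B_\epsilon(\theta^*)$ and a one-edge single-source instance on which $y_v^{(t)}-y_s^{(t)}$ has relative error at least $\epsilon$.

**(b) The unit cannot settle.** Multiply the last affine map of $\theta^*$ by $c>0$. For all but countably many $c$, no constant $\kappa\neq0$ has the following property: on every single-source path from $s$ to $v$ of total weight less than $\beta$,
$$y_v^{(t)}-y_s^{(t)}\to\kappa\operatorname{dist}(s,v)$$
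along some set of times of positive upper density.

**(c) The errors must be fixed.** Suppose that each evaluation of a neuron may use its own relative $\epsilon$-perturbation of its parameters. Then there is an $n$ such that, for every $t$, some such execution on a single-source path with $n$ edges and total weight less than $\beta$ has $|y_v^{(t)}-\operatorname{dist}(s,v)|\ge\beta/4$.

**(d) The zeros must be exact.** For almost every $\theta$ in the full parameter space of the architecture, there are no $t,k\ge1$ and $0<c\le c'$ such that $c\,d_v^{(k)}\le y_v^{(t)}-y_s^{(t)}\le c'd_v^{(k)}$ on all inputs.

Part (b) shows that the varying $\kappa_k$ in Theorem 2.3 is forced. An inexact network can get every ratio of distances right in the limit, but it cannot robustly converge to any fixed multiple of the distances. The proofs are in Appendix D.

## 4 Discussion

The certificate of [1] provides exact sparsity and approximate weights. For the sparsest implementation of BF, this supports only about $1/\epsilon$ applications. For a larger network, still of constant size, the same kind of information supports arbitrarily many. As a special case, an isolated node of our network is an analog memory whose error stays bounded forever without fine tuning.

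The construction is theoretical. Its constants are large, some weights have order $1/\epsilon$, and we prove no rate in part (ii). Activations are exact real numbers, as in [1].

Three questions remain open. Is there a training objective whose near-minimizers have the guarantee of Theorem 2.3? Can the state passed between applications be a scalar? Can an additive guarantee survive perturbation of the zero weights? Theorem 3.1(d) excludes only the relative one.

## A Definitions and notation

Multiplying all biases, node features and edge weights by one positive number multiplies every activation by that number. We therefore take $\beta=1$.

In Appendices A–C, put $\delta=C_1\epsilon$. Constants in $O(\cdot)$ are absolute and independent of $C_1$. We write $A\approx B$ for $A-B=O(\epsilon/\delta+\delta)$. Choosing $C_1$ large and then $\epsilon_0$ small makes these errors as small as needed.

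Define

$$\psi(w,p)=\sigma\big(w-\sigma(2w-4p)\big)+\sigma\big(p-\sigma(2p-4w)\big).$$

Suppose every coefficient of $\psi$ is multiplied by $1+O(\epsilon)$, and let $0\le w\le p$. The first term is $(1+O(\epsilon))w$. The second is at most $(1+O(\epsilon))p$ and vanishes when $p\ge5w$. By symmetry, for all $w,p\ge0$ the perturbed function satisfies

$$(1-O(\epsilon))\min(w,p)\le\psi(w,p)\le(6+O(\epsilon))\min(w,p).\tag{1}$$

**Definition A.1.** A *circuit* is an acyclic list of gates, evaluated at every node, that maps non-negative state variables to their new values. Its gates are:

- one constant gate, with value 1;
- ReLU gates $\sigma(\sum_j\omega_jz_j)$, in which inputs may be repeated;
- *relaxation gates* $\min_{u\in\mathcal N(v)}\{z(u)+w_{uv}+10\delta\,\psi(w_{uv},p(u))\}$, with *signal* $z$ and *control* $p$.

One evaluation is a *round*. Initially the first state variable is $x_v$ and the others are zero.

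**Definition A.2.** A *tied perturbation* of a circuit makes the following changes, which are the same at all nodes, in all rounds and on all inputs.

- Each weight $\omega$ of a ReLU gate becomes $\tilde\omega=(1+O(\epsilon))\omega$. The number $\tilde\omega$ depends only on the value $\omega$, and $\tilde1=1$.
- The constant gate outputs $1+O(\epsilon)$.
- Each relaxation gate computes $\mu\min_u\{z(u)+\nu w_{uv}+\pi(w_{uv},p(u))\}$, where $\mu,\nu=1+O(\epsilon)$ and
$$9\delta\min(w,p)\le\pi(w,p)\le70\delta\min(w,p).\tag{2}$$
The factor $\mu$ is common to all gates, while $\nu$ and $\pi$ may depend on the gate.
- All outputs of a round are multiplied by a common factor $g=1+O(\epsilon)$.

## B Warm-up: Independent errors can be tied

**Lemma B.1.** Let $F$ be a circuit of size $O(1)$ whose gate values are uniformly bounded over all tied perturbations, inputs and rounds. There are a one-layer recurrent MinAgg GNN $\theta^*$ of size $O(1)$ and a period $P=O(1)$ with the following property. For each $\theta\in\mathcal B_\epsilon(\theta^*)$, there is a tied perturbation of $F$ whose first state variable after $k$ rounds always equals $y_v^{(Pk)}$.

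Moreover, $g$, $\mu$ and all $\tilde\omega$ are continuous in $\theta$. For each weight $\omega\ne1$, the number $\tilde\omega$ is proportional to a coordinate of $\theta$ on which $g$, $\mu$ and the other perturbed weights do not depend.

*Proof.* **Layering.** Insert identity gates so that no gate has a repeated input and the circuit is layered. State variables form layer 0, and the constant gate is in layer 1. Weighted inputs and signals come from the preceding layer, and controls from any earlier layer. The outputs are identity gates forming the last layer $J\ge2$.

Assign distinct *slots* $0,\dots,N-1$ to the state variables and the non-output gates, with the first state variable in slot 0. Each output gate uses the slot of the variable it replaces.

**Switchable wires.** The GNN state contains ring registers $z_0,\dots,z_{N-1}$, an accumulator $A$ and a control register $A'$. The only nonzero coordinate of $f^{\rm agg}$ is $A_u+w_{uv}+10\delta\psi(w_{uv},A'_u)$.

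Call one application of the GNN a *tick*. A *wire* carries a register, a constant or the aggregated message to a register. It has a weight, and it is on at a prescribed set of ticks modulo $P$. At each tick, every register should become the ReLU of the weighted sum of its incoming wires that are on.

To implement this, add clock coordinates $c_1,\dots,c_{P-1}$ and let $f^{\rm up}$ have four layers, carrying values forward with identity neurons:

1. Compute $\bar c_0=\sigma(\sum_ic_i)$, and $\bar c_i=\sigma(1-2c_i)$ for $i\ge1$.
2. Compute $e_i=\sigma(1-2\bar c_i)$.
3. For each wire with source $z$, compute $\sigma(z-M\sum_{i\text{ off}}e_i)$.
4. Form the weighted sums, and set $c_{i+1}=e_i$ for $i\le P-2$.

By induction, for every $\theta$ in the box, $e_i$ equals its own bias at ticks congruent to $i$ and is exactly zero otherwise. A wire that is on therefore multiplies its source by a fixed number, within a factor $1+O(\epsilon)$ of its weight. A wire that is off contributes exactly zero, provided that $M$ is at least twice every source value.

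**Schedule.** The wires $z_{i+1}\to z_i$, $z_0\to z_{N-1}$ and $A\to A$ are on by default. Slot $j$ thus occupies $z_0$ at ticks congruent to $j$ modulo $N$. For each distinct weight value $\omega$ there is one *read wire* $z_0\to A$ of weight $\omega$. All other wires have weight 1.

Process the gates in layer order, giving each a block of $3N$ ticks with local time $\tau=0,\dots,3N-1$. Let $P$ be the total length. A gate with slot $i$ is processed as follows.

- For a ReLU gate, read an input from slot $j$ at $\tau=j$ if its weight is positive, and at $\tau=N+j$ if it is negative.
- For the constant gate, feed the constant into $A$ at $\tau=0$.
- For a relaxation gate, read the signal from its slot $j$ with weight 1 at $\tau=j$. At $\tau=N-1$, copy the control into $A'$ from the ring register that holds it. At $\tau=N$, replace $A\to A$ by a wire from the aggregated message, the same wire for all gates.

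In each case, at $\tau=2N+i$, turn on the *write wire* $A\to z_{N-1}$ and turn off $z_0\to z_{N-1}$ and $A\to A$. This overwrites slot $i$ and clears $A$.

Positive terms arrive before negative ones, so the intermediate ReLUs in $A$ do not change the result. Up to bounded factors, every source is a constant, a gate value or a partial weighted sum of gate values. The exception is the aggregated message, which is at most the self-loop message and hence also bounded. By induction on ticks, a large enough $M$ works throughout.

**Gains.** Let $\rho$ be the geometric mean of the perturbed ring gains. At tick $t$ of each period, measure all registers in units of $\rho^t$. After rescaling $z_1,\dots,z_{N-1}$ by constants, every ring wire has gain exactly 1.

In these units, let $\lambda$ be the gain of $A\to A$, and let $\alpha_\omega$ and $\alpha_{\rm wr}$ be the read and write gains. Let $\alpha_{\rm msg}$ be the coefficient of $A_u$ on the message route. The coefficient from slot $j$ to slot $i$ is

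$$\alpha_{\rm wr}\alpha_\omega\lambda^{2N-1+i-j},\qquad \alpha_{\rm wr}\alpha_\omega\lambda^{N-1+i-j},\qquad \alpha_{\rm wr}\alpha_1\alpha_{\rm msg}\lambda^{2N-2+i-j}$$

for a positive weight, a negative weight and a relaxation signal, respectively.

Put $\chi=\alpha_{\rm wr}\alpha_1\lambda^{2N-1}$, and measure a gate in slot $j$ and layer $h$ in units of $\lambda^j\chi^h$. The dependence on $i$ and $j$ cancels, leaving

$$\tilde\omega=\frac{\alpha_\omega}{\alpha_1}\ \ (\omega>0),\qquad\tilde\omega=\frac{\alpha_\omega}{\alpha_1\lambda^N}\ \ (\omega<0),\qquad\mu=\frac{\alpha_{\rm msg}}\lambda,\qquad g=\rho^P\chi^J.$$

Edge weights, controls and the constant acquire factors $1+O(\epsilon)$ that depend on the gate but not on the period. Thus (1) gives (2). All implied constants depend only on the size of $F$. Slot 0 has unit 1 at the start of each period, so it holds $y_v^{(Pk)}$.

The last assertion follows from the displayed formulas, by varying the fourth-layer weight of the read wire for $\omega$. ∎

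## C A self-calibrating circuit implements BF

By Lemma B.1, it suffices to construct a bounded circuit that works under every tied perturbation. Fix the weight $a=e^{-\delta}$, and write $\tilde a=e^{-\tilde\delta}$. Then $\tilde\delta=\delta+O(\epsilon)$.

### C.1 An exact switch

The weights $1$ and $-1$ are perturbed differently, so exact subtraction is unavailable. We instead store each number $Z$ as $\bar Z=o+Z$, where the *offset* $o$ is common to all stored numbers. Subtraction errors will affect only the offset.

**Lemma C.1.** Let $Z_0=0$ and $Z_1,\dots,Z_6\in[0,2]$ be stored with offset $o\in[0,2]$, and let $S\in[0,41]$. Fix a set of targets $i\ne0$, each with a source $i'$. There is a subcircuit of size $O(1)$ that outputs $o'+\xi Z_i'$ for all $i$, where:

- $Z_i'=Z_i$ if $i$ is not a target.
- For a target, $Z_i'$ lies between $Z_i$ and $\tilde aZ_{i'}$. It equals $Z_i$ if $S=0$, and $\tilde aZ_{i'}$ if $S\ge20$.
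- $\xi=1+O(\epsilon)$ depends only on the perturbed values of the weights $4$ and $-3/2$.
- $o'$ is affine in $(o,S)$, with constant term $1+O(\epsilon)$ and slopes $O(\epsilon)$.

*Proof.* Write the perturbed value of $-3/2$ as $-(1+\eta)$, so that $\eta=\frac12+O(\epsilon)$. Feeding $z\ge0$ to a gate with both weights $1$ and $-3/2$ contributes $-\eta z$. Also,

$$\sigma\big(z-(1+\eta)\,\sigma(z-\eta z)\big)=\eta^2z.$$

The coefficients $1$, $-\eta$ and $\eta^2$ are therefore available exactly.

Define $\operatorname{sel}(U,V,T)=\max(U,T)+\min(V,T)-T$. This lies between $U$ and $V$. It equals $U$ when $T\le\min(U,V)$, and $V$ when $T\ge\max(U,V)$. Adding a constant to all three arguments adds that constant to its value. For $U,V\ge0$,

$$Q(U,V):=\eta^2\sigma(U-\eta S)-\eta\,\sigma(\eta^2S-\eta V)=\eta^2\big(\operatorname{sel}(U,V,\eta S)-\eta S\big).$$

Set $U_i=\bar Z_i+\tilde ao$. Set $V_i=\tilde a\bar Z_{i'}+o$ for a target, and $V_i=U_i$ otherwise. All these numbers have offset $(1+\tilde a)o$.

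Let $E$ be the perturbed form of $\frac14+\frac18S-\frac{1+a}4o$, which is the same for every $i$. Output $\tilde4\,\sigma(Q(U_i,V_i)+E)$. Ignoring the outer ReLU, this equals $o'+\xi Z_i'$ with

$$\xi=\tilde4\eta^2,\qquad o'=\xi\big((1+\tilde a)o-\eta S\big)+\tilde4E.$$

Here $Z_i'=Z_i$ for a non-target, and $Z_i'=\operatorname{sel}\big(Z_i,\tilde aZ_{i'},\eta S-(1+\tilde a)o\big)$ for a target. The last argument is non-positive when $S=0$, and exceeds 2 when $S\ge20$.

Without perturbation, $o'=1$ identically. This gives the claim about its coefficients. In particular $o'>0$, so the outer ReLU changes nothing. ∎

### C.2 Implementing BF

The state consists of the output $y$, a start flag $f$, a decaying variable $q$, the offset $o$, and

$$\bar X_j=o+X_j,\qquad\bar R_j=o+R_j\qquad(j\in\mathbb Z/3).$$

Each $X_j$ is a scaled distance estimate, and the *pilot* $R_j$ records its scale. A round has five steps, which we state with unperturbed weights.

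1. **Load.** Compute $x=\sigma(y-4f)$ and $b=\sigma(1-2f)$. Add $e^{3\delta}x$ to each $\bar X_j$, and add $b$ to $q$. For $j=0,1,2$, multiply $e^{9\delta/4}b$ by the weight $a$ a total of $j$ times, and add the result to $\bar R_j$.
2. **Measure.** Let $\hat\ell_j$ denote the affine form $(\bar R_j-o-1)/\delta$. Using $|z|=\sigma(z)+\sigma(-z)$, compute
$$S_j=100\,\sigma\big(0.4-|\hat\ell_{j-1}-1|-|\hat\ell_{j-2}-2|\big),\qquad p_j=\sigma\big(\hat\ell_j-\tfrac12+q\big).$$
3. **Relax.** Pass each $\bar X_j$ through a relaxation gate with control $p_j$. Pass $o$ and each $\bar R_j$ through relaxation gates with control $p_0$.
4. **Switch.** For $j=0,1,2$ in turn, apply Lemma C.1 with control $S_j$, targets $X_j,R_j$, and respective sources $X_{j-1},R_{j-1}$.
5. **Output.** Multiply $o$ and all $\bar X_j,\bar R_j$ by $e^{\delta/100}$. Then set $y=\sigma(\bar X_0-(1-\delta)o)$ and $f=1$, and halve $q$.

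The size of this circuit does not depend on $\delta$.

Fix a tied perturbation, and let $\nu_j,\pi_j$ belong to the relaxation gate of $\bar X_j$. In each round, all stored numbers acquire the common factor

$$\Lambda=g\mu\xi^3\,\widetilde{e^{\delta/100}}=e^{\tilde\delta\gamma},\qquad\text{where }\gamma\approx\tfrac1{100}.$$

Number the rounds from 0, and let *time $k$* be the moment after the load step of round $k$. Define $\phi_0\approx9/4$ by $R_0=e^{\tilde\delta\phi_0}$ at time 0, and put $\phi_k=\phi_0+k\gamma$.

For an integer $m$, *generation $m$* has *level* $\phi_k-m$ and *scale* $r_m=e^{\tilde\delta(\phi_k-m)}$ at time $k$. It uses the variables with index $m\bmod3$, and it is *live* if its level lies in $[0,5/2)$. Let $n$ be the integer with $-\frac12\le\phi_k-n<\frac12$. The live generations are $n-2$ and $n-1$, together with $n$ if $\phi_k\ge n$.

### C.3 Error does not accumulate

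**Lemma C.2.** At every time $k$, the variables $f,q,o,R_0,R_1,R_2$ are independent of the node and the input. We have $o=0$ for $k=0$, and $o=1+O(\epsilon)$ afterwards. With $c_-=e^{-3\delta}$ and $c_+=e^{72\delta}$, every live generation $m$ satisfies

$$R_m=r_m,\qquad c_-r_md_v^{(k)}\le X_m(v)\le c_+r_md_v^{(k)}.\tag{3}$$

Whether or not $n$ is live,

$$r_n\le R_n\le r_{n-3},\qquad c_-r_nd_v^{(k)}\le X_n(v)\le c_+r_{n-3}d_v^{(k)}.\tag{4}$$

*Proof.* At time 0 we have $n=2$, and generations $0,1,2$ are live. The load step gives $R_m=r_m$ and $x_v\le X_m(v)/r_m\le e^{3\delta}x_v$. This proves (3), and hence (4). Now assume the lemma at time $k$.

**Controls.** Suppose $R_j=e^{\tilde\delta\ell}$ with $|\ell|\le4$, and $o\in[0,2]$. Then each perturbed occurrence of $\hat\ell_j$ satisfies

$$\hat\ell_j\approx\ell,\qquad\partial_\ell\hat\ell_j\approx1,\qquad\partial_o\hat\ell_j\approx0.\tag{5}$$

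The formula for $S_{n-1}$ subtracts $|\hat\ell_{n-2}-1|$, and generation $n-2$ has level at least $3/2$. The formula for $S_{n-2}$ subtracts $|\hat\ell_{n-1}-2|$, and generation $n-1$ has level below $3/2$. Hence $S_{n-1}=S_{n-2}=0$, whatever the value of $R_n$.

The argument of the ReLU in $S_n$ is $\approx0.4-2|\phi_k-n|$. Thus $S_n\le41$, and

$$S_n=0\ \text{ if }|\phi_k-n|\ge\tfrac14,\qquad S_n\ge20\ \text{ if }|\phi_k-n|\le\gamma.\tag{6}$$

**Relaxation.** We suppress the common factors that make up $\Lambda$. Since $o$ and $\bar R_j$ are the same at all nodes, their minima are attained at the self-loop, and they are unchanged. Each $X_j$ undergoes a BF step with edge costs

$$\nu_jw+\pi_j(w,p_j)\in[e^{-\delta/4}w,\ e^{71\delta}w].$$

This interval lies inside $[c_-r_mw,\ c_+r_mw]$ for $m=n-2,n-1,n$. So (3) and (4) now hold with $d^{(k+1)}$ in place of $d^{(k)}$.

**Switching.** All stored numbers lie in $[0,2]$, so Lemma C.1 applies. Only $X_n$ and $R_n$ change, and each moves toward the corresponding entry of $(\tilde aX_{n-1},\tilde aR_{n-1})$. Since $\tilde ar_{n-1}=r_n$, that pair satisfies (3) for generation $n$. Thus (4) is preserved, and so is (3) if $n$ is live. If $S_n\ge20$, then (3) holds for $n$ afterwards regardless of the old contents.

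**Advancing time.** Multiplication by $\Lambda$ takes each $r_m$ to its next value. Two transitions need checking.

- If $\phi_k<n\le\phi_{k+1}$, generation $n$ becomes live. By (6) it has just been fully overwritten, so it satisfies (3).
- If $\phi_{k+1}\ge n+\frac12$, then $n$ is replaced by $n+1$. The variables with index $n+1\equiv n-2$ satisfy (3) for generation $(n+1)-3$, which implies (4) for $n+1$.

The updates of $f,q,o,R_j$ do not depend on the input, and Lemma C.1 gives $o=1+O(\epsilon)$. Finally,

$$y=X_0+\delta'o\tag{7}$$

for a constant $\delta'=\delta+O(\epsilon)>0$. Hence $y\le2$ and $f=1+O(\epsilon)$, so the next load step does nothing. ∎

*Proof of Theorem 2.3(i).* Lemma C.2 and the decay of $q$ bound all gate values, so Lemma B.1 applies. Since $d_s^{(k)}=0$, we have $X_0(s)=0$. By (7), $y_s=\delta'o$ and $y_v-y_s=X_0(v)$. By (3) and (4), $X_0(v)$ lies between $e^{-4\delta}d_v^{(k)}$ and $e^{76\delta}d_v^{(k)}$. Since $\delta=C_1\epsilon$, the claim follows. ∎

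### C.4 The limit is exact

For a live generation $m\equiv j\pmod 3$ at level $\ell$, put $D_m=X_m/r_m$. Relaxation acts on $D_m$ as a BF step with edge cost

$$\operatorname{cost}(w)=e^{-\tilde\delta\ell}\big(\nu_jw+\pi_j(w,p_j)\big).$$

The penalty $\pi_j$ makes this cost smallest near level $1/2$, where no switch is active. The variable $q$ prevents early rounds from undercutting the long-run infimum.

**Lemma C.3.** There is a number $\kappa\in[e^{-\delta},1]$, independent of the input, such that:

(a) Every live generation always has $\operatorname{cost}(w)\ge\kappa w$ for all $w\in[0,1]$.

(b) If $\gamma$ is irrational, then for each $\zeta>0$ infinitely many generations have a round, at a level in $[0.4,0.6]$, in which $\operatorname{cost}(w)\le e^{\zeta}\kappa w$ for all $w\in[0,1]$.

*Proof.* **The offset.** Let $o_k$ be the offset at time $k$. The analysis of the controls expresses each $S_j$ as a function of $(\phi_k,o_k)$. The same formulas define this function on $\mathbb R\times[0,2]$. It is 3-periodic in $\phi$, and by (5) and (6) it is $O(1)$-Lipschitz.

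By Lemma C.1, $o_{k+1}$ is affine in $(o_k,S_0,S_1,S_2)$ with slopes $O(\epsilon)$. Hence $o_{k+1}=H(\phi_k,o_k)$, where $H=1+O(\epsilon)$ is 3-periodic in $\phi$ and $\frac14$-Lipschitz in each argument.

Consider the 3-periodic, 1-Lipschitz functions $h:\mathbb R\to[0,2]$ with the supremum metric. The map $h\mapsto H(\cdot-\gamma,h(\cdot-\gamma))$ is a contraction of this complete space. Its fixed point $o^*$ satisfies

$$|o_k-o^*(\phi_k)|\le2\cdot4^{-k}.$$

**The penalty.** For $\ell\in[0,5/2]$, let $\Phi_j(\ell)$ be the pre-activation of $p_j$ at $R_j=e^{\tilde\delta\ell}$, $o=o^*(\ell+j)$ and $q=0$. By (5), $\Phi_j(\ell)\approx\ell-\frac12$, and its difference quotients are at least $\frac12$. It therefore has a unique zero $\ell_j\approx\frac12$.

For a live generation $m\equiv j$ at level $\ell$, we have

$$p_j=\sigma(\Phi_j(\ell)+\tau_k),\qquad\tau_k=q_k+b_j\,(o_k-o^*(\phi_k)),$$

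with a constant $b_j\approx0$. Here $q_k\to0$ and $q_k\ge\frac12\cdot4^{-k}$. Consequently $\tau_k\ge0$ and $\tau_k\to0$. Define

$$\kappa=\min_j\nu_je^{-\tilde\delta\ell_j}.$$

**Part (a).** This is immediate if $\ell\le\ell_j$. Otherwise let $\Delta=\ell-\ell_j\in(0,3)$. Then $p_j\ge\Delta/2$, so $\min(w,p_j)\ge w\Delta/3$. By (2),

$$\pi_j(w,p_j)\ge3\delta w\Delta\ge\nu_jw\,(e^{\tilde\delta\Delta}-1).$$

Hence $\operatorname{cost}(w)\ge\nu_je^{-\tilde\delta\ell_j}w\ge\kappa w$.

**Part (b).** Let $j$ attain the minimum defining $\kappa$, and assume $\zeta<1/100$. Since $\gamma$ is irrational, infinitely many generations $m\equiv j$ visit a level in $[\ell_j-2\zeta,\ell_j-\zeta]$. For all late visits, $\tau_k<\zeta/2$, so $p_j=0$ and the penalty vanishes. Then $\operatorname{cost}(w)\le e^{2\tilde\delta\zeta}\kappa w\le e^\zeta\kappa w$. ∎

*Proof of Theorem 2.3(ii).* **The rotation is irrational.** By Lemma B.1, one coordinate of $\theta$ changes $\tilde a$ while leaving $\Lambda>1$ fixed. The continuous function $\gamma=\ln\Lambda/(-\ln\tilde a)$ is strictly monotone in that coordinate. By Fubini's theorem, $\gamma$ is irrational for almost every $\theta$. Fix such a $\theta$ and a single-source instance.

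**Lower bound.** At time 0, live generations satisfy $D_m\ge\kappa d^{(0)}$. By Lemma C.3(a), relaxation takes the bound $D_m\ge\kappa d^{(k)}$ to $D_m\ge\kappa d^{(k+1)}$. Switching a live generation puts its values between those of two live generations. A generation becomes live only after being copied from a live one. So the bound holds at all times, and $D_m(v)\ge\kappa\operatorname{dist}(s,v)$ whenever $\operatorname{dist}(s,v)\le1$.

**Upper bound.** For $m\ge3$, let $D_m^*$ be the value of $D_m$ when its level first reaches or exceeds $3/4$. From level $1/4$ onward its switch is off, so $D_m$ is non-increasing for the rest of its life. Generation $m+1$ starts as a later copy of $D_m$, and afterwards is only relaxed or moved toward $D_m$. Therefore $D_{m+1}\le D_m^*$ throughout its life.

In particular, $D_m^*$ decreases to a limit $D^*$, with $D^*(s)=0$. By Lemma C.3(b), for each $\zeta>0$ there are infinitely many $m$ such that

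$$D_{m+1}^*(v)\le D_m^*(u)+e^\zeta\kappa w_{uv}\qquad\text{for every edge }uv.$$

Hence $D^*(v)\le D^*(u)+\kappa w_{uv}$. Summing along a shortest path gives $D^*(v)\le\kappa\operatorname{dist}(s,v)$.

**Conclusion.** The values $D_m(v)$ of live generations converge to $\kappa\operatorname{dist}(s,v)$. Let $\mathcal T=\{k:\phi_k\bmod3\in[0,5/2)\}$, which has density $5/6$ by equidistribution of irrational rotations. For $k\in\mathcal T$, a generation $m\equiv0$ is live, and (7) gives $y_v^{(Pk)}-y_s^{(Pk)}=R_0D_m(v)$. Take $\kappa_k=\kappa R_0$, with $R_0$ evaluated at time $k$. ∎

## D Proofs of the lower bounds

*Proof of Theorem 3.1(a).* Let $\theta_\pm$ multiply all weights that act on the edge input by $1\pm\epsilon$. Run $\theta_+$ on an edge of weight $(1-\epsilon)/2$, and $\theta_-$ on an edge of weight $(1+\epsilon)/2$. Both runs give the same value $Y$ of $y_v^{(t)}-y_s^{(t)}$. Relative error below $\epsilon$ requires $Y<(1-\epsilon^2)/2$ in the first run, and $Y>(1-\epsilon^2)/2$ in the second. ∎

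*Proof of Theorem 3.1(b).* Let $\mathbb F$ be the field generated over $\mathbb Q$ by the entries of $\theta^*$. All but countably many $c$ are transcendental over $\mathbb F$. Fix such a $c$, and suppose $\kappa$ has the stated property.

Fix $N\ge1$. Take a path with $2NL+1$ edges, whose middle edge has weight $w\in(0,1)$ and whose other edges have weight zero. Let $z\in\mathbb R^D$ be the joint state of all nodes.

Each choice of active ReLUs and minimizing neighbors turns one application of the network into an affine map

$$z\mapsto c\,(Az+bw+b'),$$

where $A,b,b'$ have entries in $\mathbb F$. There are finitely many such maps. Each moves information at most $L$ hops, and $w$ enters only at the middle edge.

A set of positive upper density has $D+1$ elements in infinitely many windows of some fixed length. So for each $w$ there are a pattern $0=t_0<\dots<t_D$ and a sequence of $t_D$ affine maps with the following property. For infinitely many $t$, all times $t+t_i$ lie in the convergence set, and the network follows that sequence from time $t$.

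There are countably many pairs of a pattern and a sequence, so two distinct weights $w$ share a pair. For that pair, the value of $y_v-y_s$ at time $t+t_i$ is

$$Y_i=c^{t_i}\lambda_i(z)+p_i(c)\,w+q_i(c).$$

Here $z$ is the state at time $t$, each $\lambda_i$ is a linear form over $\mathbb F$, and $p_i,q_i$ are polynomials over $\mathbb F$. The middle edge needs more than $N$ applications to influence either end, and each application contributes a factor $c$. Thus $c^N$ divides $p_i$.

The $D+1$ forms $\lambda_i$ satisfy a nontrivial relation $\sum_ia_i\lambda_i=0$ over $\mathbb F$. This eliminates the hidden state:

$$\sum_ia_ic^{-t_i}\big(Y_i-p_i(c)w-q_i(c)\big)=0.$$

Let $t\to\infty$, so that $Y_i\to\kappa w$. Subtracting the resulting identities for the two weights gives

$$\kappa=\frac{\sum_ia_ic^{-t_i}p_i(c)}{\sum_ia_ic^{-t_i}}.$$

The denominator is nonzero by transcendence. Hence $\kappa\in\mathbb F(c)$, and $\kappa$ determines a unique rational function of $c$.

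Let $i$ be the largest index with $a_i\ne0$. At zero, the denominator has order $-t_i$, and the numerator has order at least $N-t_i$. The rational function therefore vanishes to order at least $N$. Since $N$ was arbitrary, $\kappa=0$. ∎

*Proof of Theorem 3.1(c).* Consider a neuron with nonzero parameters $a_i$ acting on inputs $z_i\ge0$, where a bias acts on the input 1. We claim that for small $\alpha>0$ and every $z$, some relative $\epsilon$-perturbation $a_i'$ satisfies

$$\sigma\Big(\sum_ia_i'z_i^{1+\alpha}\Big)=\sigma\Big(\sum_ia_iz_i\Big)^{1+\alpha}.$$

The case $z=0$ is trivial. Otherwise, by homogeneity, assume $\max_iz_i=z_j=1$, and put $u=\sum_ia_iz_i$. The difference $u|u|^\alpha-\sum_ia_iz_i^{1+\alpha}$ tends to zero uniformly on the unit cube as $\alpha\to0$. Adding it to $a_j$ proves the claim.

Choose one $\alpha\le\frac12$ that works for all neurons. Taking powers commutes with minima and fixes the node features 0 and 1. So an exact execution with edge weights $w$ has a perturbed counterpart with edge weights $w^{1+\alpha}$, in which every activation is raised to the power $1+\alpha$.

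Take a path with $n$ edges of weight $3/(4n)$, where $n^{-\alpha}<0.1$. Its length is $3/4$, while its counterpart has length below $0.1$. Let $y$ be the exact output at the far end at time $t$. If $y\le\frac12$, the exact execution errs by at least $\frac14$. Otherwise $y^{1+\alpha}>0.35$, and the perturbed execution errs by more than $\frac14$. ∎

*Proof of Theorem 3.1(d).* Almost every $\theta$ has entries that are algebraically independent over $\mathbb Q$. Fix such a $\theta$, and suppose the inequalities hold for some $t$ and $k$. Use two nodes with $x_s=0$ and $x_v=x$, either isolated or joined by an edge of weight zero.

At $x=0$, both nodes of both graphs have the same activations. Each pre-activation is a polynomial in $\theta$ with non-negative integer coefficients that contains its own bias as a term, so it is nonzero. For small $x>0$, the same neurons are therefore active during the first $t$ applications.

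Without the edge, $d_v^{(k)}=x>0$, so the two outputs differ. Hence the output neuron is active at time $t$. Also, no layer of an update MLP is entirely inactive during these applications, since that would make the two states equal from then on.

With the edge, both nodes receive the same aggregate in every layer. Their difference propagates only through the update MLPs, so $y_v^{(t)}-y_s^{(t)}=Wx$. Here $W$ is the sum, over active paths through those MLPs, of the product of the weights on the path. Such a path exists by the previous paragraph, so $W\ne0$ by algebraic independence. But $d_v^{(k)}=0$ on this graph, a contradiction. ∎

## E Table of Notation

| Symbol | Meaning |
|---|---|
| $d_v^{(k)}$, $y_v^{(t)}$ | BF value after $k$ steps, and network output after $t$ applications |
| $\mathcal B_\epsilon(\theta^*)$ | Parameters within relative error $\epsilon$ of $\theta^*$ |
| $P$ | Applications of the network per BF step |
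| $\tilde\omega$ | Tied perturbation of the weight $\omega$ |
| $o$, $X_j$, $R_j$ | Offset, scaled distance estimate, and pilot |
| $S_j$, $p_j$ | Controls for the switch and for the edge penalty |
| $\phi_k$, $\gamma$, $r_m$ | Phase, phase increment, and scale of generation $m$ |
| $\kappa$ | Limiting cost per unit of edge weight |
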